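# Uniform Saturation by a Single Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality of a consistent, possibly infinite, linear system in $\mathbb{R}^n$ is uniformly saturated if every solvable linear program over the solution set has an optimal solution at which that inequality is binding. Goberna, Jornet and Molina characterized this property, in its strong and weak forms, for inequalities with nonzero coefficient vector. We give a short proof of their characterizations that needs neither the density of exposed points nor the representation theorem for unbounded convex sets. One separation argument shows that uniform saturation holds exactly when the solution set is the sum of a cone and the face where the inequality is binding. Solution sets with and without lines are treated together.

**Key Words:** linear systems, saturation, recession cone, separation.

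**AMS subject classification:** 15A39, 52A20, 90C05, 90C34.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a linear system in $\mathbb{R}^n$, with $T$ arbitrary and solution set $F\neq\emptyset$. Fix $s\in T$ with $a_s\ne0_n$, and put
$$H_s:=\{x\mid a_s'x=b_s\},\qquad H_s^+:=\{x\mid a_s'x\ge b_s\},\qquad F^s:=F\cap H_s .$$
Write $P(c)$ for the problem of minimizing $c'x$ on $F$, and $F^*(c)$ for its optimal set. The problem is *solvable* if $F^*(c)\ne\emptyset$.

The index $s$ is *uniformly saturated* (US) if $F^*(c)$ meets $H_s$ whenever $c\neq0_n$ and $P(c)$ is solvable. It is *uniformly strongly saturated* (USS) if $F^*(c)\subset H_s$ for all such $c$. A US index that is not USS is *weakly uniformly saturated* (WUS).

These notions are due to Goberna et al. (2005), whose main result is the characterization of WUS indices by decompositions of $F$ (their Propositions 5.1 and 5.2). Theirs is the only proof we know of. It places the exposed points in $H_s$, passes to the extreme points by the theorem of Straszewicz (1935), and recovers $F$ by the representation theorem of Klee (1957). When $F$ contains lines, the argument is repeated in a section of $F$, and a separate representation of $F^s$ has to be established.

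Related decompositions with a compact summand have been studied by Goberna et al. (2010), through support functions, by Goberna et al. (2013), through truncations, and by Martínez-Legaz and Pintea (2023), through normal cones. Proposition 11 and Corollary 12 of the last paper are the closest in spirit to our Proposition 3.1. Here, however, the summand $F^s$ may be unbounded, even modulo lines.

Our aim is to obtain the decomposition directly. If some feasible point cannot be reached from $F^s$ along a recession direction, we separate it from the points that can. Adding a fixed finite sum of the $a_t$ to a large multiple of the separating vector then gives a solvable problem with no optimal solution in $H_s$.

Section 3 contains this argument, Section 4 identifies the USS indices, and Section 5 deduces the main result. The only theorems quoted in its proof are the basic facts (A) and (B) below. We also recover Propositions 3.1 and 4.1 of Goberna et al. (2005). Their line-free characterization tacitly requires $n\ge2$ (see Example 5.1), whereas our Proposition 5.1 holds for every $n$.

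## 2 Preliminaries

Cones always contain the origin, and $\operatorname{cone}X$ is the smallest convex cone containing $X$. For a nonempty closed convex set $X$, the symbols $\operatorname{bd}X$, $\operatorname{extr}X$, $O^+X$ and $\operatorname{lin}X=O^+X\cap(-O^+X)$ stand for its boundary, set of extreme points, recession cone and lineality space. Following Goberna et al. (2005), an *extreme direction* of $X$ is a nonzero vector of $O^+X$ that is not the sum of two linearly independent vectors of $O^+X$.

Every nonempty closed convex set $X$ has the following properties (Rockafellar (1970), Section 11 and Theorems 8.3 and 8.4).

**(A)** If $x\notin X$, there is a vector $c$ with $c'z\ge c'x+1$ for all $z\in X$. The boundary points of $X$ are the minimizers on $X$ of nonzero linear functions.

**(B)** The direction of any halfline in $X$ belongs to $O^+X$, and $X$ is compact if and only if $O^+X$ is the zero cone.

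Clearly $O^+F=\{v\mid a_t'v\ge0,\ t\in T\}$. We set
$$L:=\operatorname{lin}F=\{a_t,\ t\in T\}^\perp,\qquad \widehat F:=F\cap L^\perp,\qquad R:=O^+\widehat F=(O^+F)\cap L^\perp ,$$
and denote by $\widehat V$ the set of extreme directions of $\widehat F$. Translation by a vector of $L$ changes none of the values $a_t'x$, so
$$F=\widehat F+L,\qquad F^s=F^s+L. \tag{1}$$

Choose a finite set $I\subset T$ such that $\{a_t,\ t\in I\}$ is a basis of $L^\perp$, and add up the corresponding inequalities:
$$e:=\sum_{t\in I}a_t\in L^\perp\setminus\{0_n\},\qquad \beta:=\sum_{t\in I}b_t .$$
For $v\in R\setminus\{0_n\}$, the numbers $a_t'v$, $t\in I$, are nonnegative and not all zero. Therefore
$$e'x\ge\beta\ \text{ for all }x\in F,\qquad e'v>0\ \text{ for all }v\in R\setminus\{0_n\}. \tag{2}$$
In particular, by (B),
$$\{v\in R\mid e'v\le\alpha\}\ \text{ is compact for every }\alpha\ge0. \tag{3}$$

**Lemma 2.1.** *If $c\in L^\perp$ and $c'v\ge0$ for all $v\in R$, then $P(e+c)$ is solvable.*

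*Proof.* A recession direction $v$ of a nonempty sublevel set $\{x\in\widehat F\mid (e+c)'x\le\alpha\}$ satisfies $v\in R$ and $(e+c)'v\le0$, so $v=0_n$ by (2). By (B) these sets are compact. Hence $(e+c)'x$ attains its minimum on $\widehat F$, and by (1) this is also its minimum on $F$. $\square$

The lemma is a form of the standard fact that objectives in the relative interior of $\operatorname{cone}\{a_t,\ t\in T\}$ give solvable problems (see Goberna and López (1998)). Moving a vector into such a relative interior, as we do next, is also a classical device.

## 3 Uniform saturation

**Proposition 3.1.** *The conditions below are equivalent:*

(i) *$s$ is US.*

(ii) *$F=F^s+R$.*

(iii) *$F=C+K$ for some set $C\subset H_s$ and some cone $K$.*

*Proof.* (i) $\Rightarrow$ (ii) By Lemma 2.1, $P(e)$ is solvable, so $F^s\ne\emptyset$. Thus $G:=F^s+R$ is a nonempty convex subset of $F$.

The set $G$ is closed. Indeed, let $y^k+v^k\to z$, with $y^k\in F^s$ and $v^k\in R$. Then $e'v^k\le e'(y^k+v^k)-\beta$ is bounded above. By (3), along a subsequence, $v^k\to v\in R$ and $y^k\to z-v\in F^s$.

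Suppose that $x\in F\setminus G$. By (A), there is a vector $c$ with $c'z\ge c'x+1$ for all $z\in G$. Since $G+R=G+L=G$, this lower bound forces $c'v\ge0$ on $R$ and $c\in L^\perp$. Put
$$\lambda:=e'x-\beta+1>0,\qquad d:=e+\lambda c .$$
Then $P(d)$ is solvable by Lemma 2.1, while every $y\in F^s$ satisfies
$$d'y\ \ge\ \beta+\lambda(c'x+1)\ =\ d'x+1 .$$
So $d\ne0_n$ and no point of $F^s$ is optimal for $P(d)$, contrary to (i).

(ii) $\Rightarrow$ (iii) Take $C=F^s$ and $K=R$.

(iii) $\Rightarrow$ (i) An optimal solution $y+v$, with $y\in C$ and $v\in K$, is the midpoint of the feasible points $y$ and $y+2v$. Hence $y\in H_s$ is optimal too. $\square$

The next statement is Proposition 3.1 of Goberna et al. (2005). It is not used later.

**Corollary 3.1.** *For a US index $s$, one has $F^s\neq\emptyset$, $\operatorname{lin}F^s=\operatorname{lin}F$ and $\operatorname{extr}F^s=\operatorname{extr}F$. In the other direction, $\operatorname{extr}F^s=\operatorname{extr}F\ne\emptyset$ implies that $s$ is US.*

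*Proof.* Let $F=F^s+R$. Then $F^s\neq\emptyset$, and $F^s+L=F^s\subset F$ gives $\operatorname{lin}F^s=L$. If $y+v$ is extreme in $F$, with $y\in F^s$ and $v\in R$, the midpoint argument above gives $v=0_n$. As $F^s$ is a face of $F$, the two sets have the same extreme points.

For the converse, $\operatorname{extr}F\ne\emptyset$ gives $L=\{0_n\}$. If $P(c)$ is solvable, then by (2) and (B) the minimizers of $e'x$ on $F^*(c)$ form a nonempty compact face of $F$. A point of largest Euclidean norm in this face is extreme in $F$, so it lies in $F^*(c)\cap H_s$. $\square$

## 4 Uniform strong saturation

The following is Proposition 4.1 of Goberna et al. (2005). Section 5 needs only the equivalence (i) $\Leftrightarrow$ (ii), whose proof condenses their boundary argument. The other two conditions involve the cones
$$M_\sigma:=\operatorname{cone}\{a_t,\ t\in T\},\qquad K_\sigma:=\operatorname{cone}\{(a_t,b_t),\ t\in T;\ (0_n,-1)\}.$$

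**Proposition 4.1.** *The conditions below are equivalent:*

(i) *$s$ is USS.*

(ii) *$F\subset H_s$ or $F=H_s^+$.*

(iii) *$(a_s,b_s)\in\operatorname{lin}\operatorname{cl}K_\sigma$ or $\operatorname{cl}K_\sigma=\operatorname{cone}\{(a_s,b_s),(0_n,-1)\}$.*

(iv) *$F^s=F$, or else $F^s\ne\emptyset$ and $M_\sigma=\operatorname{cone}\{a_s\}$.*

*Proof.* (i) $\Leftrightarrow$ (ii) By (A), $s$ is USS if and only if $\operatorname{bd}F$ misses $U:=H_s^+\setminus H_s$. Since $U$ is open and connected, this happens exactly when $U\cap F=\emptyset$ or $U\subset F$. As $F$ is a closed subset of $H_s^+$, these are the two cases in (ii).

(ii) $\Leftrightarrow$ (iii) The extended Farkas lemma (Goberna and López (1998)) states that, for a consistent system, $\operatorname{cl}K_\sigma$ consists of the pairs $(a,b)$ such that $a'x\ge b$ on $F$. Hence $F\subset H_s$ means that $\pm(a_s,b_s)\in\operatorname{cl}K_\sigma$. Likewise, $F=H_s^+$ means that $\sigma$ and the one-inequality system $\{a_s'x\ge b_s\}$ give the same closed cone.

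(ii) $\Leftrightarrow$ (iv) The first alternatives coincide. If $F=H_s^+$, then $F^s\neq\emptyset$, and each $a_t'x$ is bounded below on $H_s^+$, so $a_t\in\operatorname{cone}\{a_s\}$. Conversely, if $M_\sigma=\operatorname{cone}\{a_s\}$ and $y\in F^s$, then $F\supset y+O^+F=H_s^+$. $\square$

## 5 Weak uniform saturation

Extreme directions enter only through Minkowski's classical theorem for cones. For completeness we include the usual inductive proof.

**Lemma 5.1.** $R=\operatorname{cone}\widehat V$.

*Proof.* For $v\in R$, the set $E(v):=\{w\mid v\pm\varepsilon w\in R\text{ for some }\varepsilon>0\}$ is a linear subspace. We show that $v\in\operatorname{cone}\widehat V$ by induction on $\dim E(v)$.

We may assume that $v\notin\widehat V\cup\{0_n\}$. Then $v$ is the sum of two independent vectors of $R$. Both lie in $E(v)$, so some $w\in E(v)\setminus\{0_n\}$ satisfies $e'w=0$. By (3), the line through $v$ with direction $w$ meets $R$ in a segment $[p,q]$, and $v$ lies strictly between $p$ and $q$. By convexity, $E(p)$ and $E(q)$ are contained in $E(v)$, and neither contains $w$. By induction $p$ and $q$, and hence $v$, belong to $\operatorname{cone}\widehat V$. $\square$

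We can now prove the main result. It is Proposition 5.2 of Goberna et al. (2005), without the hypothesis that $F$ contains lines.

**Proposition 5.1.** *The conditions below are equivalent:*

(i) *$s$ is WUS.*

(ii) *$\emptyset\ne F^s\ne H_s$, $\widehat V\not\subset\{a_s\}^\perp$ and*
$$F=F^s+\operatorname{cone}\{v\in\widehat V\mid a_s'v\ne0\}.$$

(iii) *There are a nonempty closed convex set $C\subset H_s$ and a closed convex cone $K$ with*
$$F=C+K,\qquad K\cap(-O^+C)=\{0_n\},\qquad K\not\subset\{a_s\}^\perp\not\subset K+O^+C .$$

*Proof.* By Proposition 4.1, (i) says that $s$ is US, $F\not\subset H_s$ and $F\ne H_s^+$.

(i) $\Rightarrow$ (ii) Proposition 3.1 and Lemma 5.1 give $F=F^s+\operatorname{cone}\widehat V$, so $F^s\ne\emptyset$. The vectors of $\widehat V\cap\{a_s\}^\perp$ are recession directions of $F^s$ and can be omitted from this sum. Since $F\not\subset H_s$, some $v\in\widehat V$ has $a_s'v>0$. Finally, $F^s=H_s$ would give $F\supset H_s+\operatorname{cone}\{v\}=H_s^+$, which is excluded.

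(ii) $\Rightarrow$ (iii) Take $C=F^s$ and $K=R$. From $\widehat V\subset R\subset O^+F$ we get $F=C+K$ and $K\not\subset\{a_s\}^\perp$. From $O^+C\subset O^+F$ we get
$$K\cap(-O^+C)\subset L^\perp\cap L=\{0_n\},\qquad K+O^+C\subset O^+F .$$
Thus $\{a_s\}^\perp\subset K+O^+C$ would give $H_s=F^s+\{a_s\}^\perp\subset F$, contrary to $F^s\ne H_s$.

(iii) $\Rightarrow$ (i) The index $s$ is US by Proposition 3.1, and $F\not\subset H_s$ because $K\not\subset\{a_s\}^\perp$. Suppose that $F=H_s^+$, and take any $y\in C$ and $w\in\{a_s\}^\perp$. Then $y+\lambda w\in C+K$ for all $\lambda\ge0$, so the closed convex set
$$\{(\lambda,v)\mid \lambda\ge0,\ v\in K,\ y+\lambda w-v\in C\}$$
is unbounded. By (B), it has a nonzero recession direction $(\mu,u)$, and
$$\mu\ge0,\qquad u\in K,\qquad \mu w-u\in O^+C .$$
The condition $K\cap(-O^+C)=\{0_n\}$ rules out $\mu=0$. Hence $w\in K+O^+C$ for every $w\in\{a_s\}^\perp$, contrary to (iii). $\square$

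The line-free version, Proposition 5.1 of Goberna et al. (2005), follows at once.

**Corollary 5.1.** *Let $n\ge2$, let $F$ contain no line, and write $V$ for its set of extreme directions. The conditions below are equivalent:*

(i) *$s$ is WUS.*

(ii) *$\emptyset\ne F^s\ne F$, $V\not\subset\{a_s\}^\perp$ and $F=F^s+\operatorname{cone}\{v\in V\mid a_s'v\ne0\}$.*

(iii) *$F=C+K$ for a nonempty closed convex set $C\subset H_s$ and a closed convex cone $K\not\subset\{a_s\}^\perp$.*

*Proof.* Here $L=\{0_n\}$ and $V=\widehat V$, so (i) implies (ii) by Propositions 4.1 and 5.1. Taking $C=F^s$ and $K=R$ shows that (ii) implies (iii). Under (iii), $s$ is US by Proposition 3.1, and $F\not\subset H_s$. Also $F\ne H_s^+$, because a halfspace contains lines when $n\ge2$. Proposition 4.1 now gives (i). $\square$

The assumption $n\ge2$ does not appear in the original statement, but it cannot be omitted.

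**Example 5.1.** Let $n=1$ and $\sigma=\{x\ge0;\ x\ge-1\}$, and let $s$ index the first inequality. Then $F=[0,+\infty)$ contains no line, $F^s=\{0\}$, and conditions (ii) and (iii) of Corollary 5.1 hold. Nevertheless $F=H_s^+$, so $s$ is USS. Proposition 5.1 classifies this index correctly, since $F^s=H_s$.

## References

- Goberna, M.A., González, E., Martínez-Legaz, J.E. and Todorov, M.I. (2010). *Motzkin decomposition of closed convex sets*. Journal of Mathematical Analysis and Applications 364, 209-221.
- Goberna, M.A., Iusem, A., Martínez-Legaz, J.E. and Todorov, M.I. (2013). *Motzkin decomposition of closed convex sets via truncation*. Journal of Mathematical Analysis and Applications 400, 35-47.
- Goberna, M.A., Jornet, V. and Molina, M. (2005). *Uniform saturation in linear inequality systems*. TOP 13, 167-184.
- Goberna, M.A. and López, M.A. (1998). *Linear Semi-Infinite Optimization*. John Wiley and Sons.
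- Klee, V. (1957). *Extremal structure of convex sets*. Archiv der Mathematik 8, 234-240.
- Martínez-Legaz, J.E. and Pintea, C. (2023). *Closed convex sets of Motzkin and generalized Minkowski types*. arXiv:2301.09504.
- Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.
- Straszewicz, S. (1935). *Über exponierte Punkte abgeschlossener Punktmengen*. Fundamenta Mathematicae 24, 139-143.
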